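# A Short Proof of the Consensus Criterion for Linear Time-Invariant Descriptor Compartmental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Khan characterized consensus of a linear time-invariant descriptor compartmental network by two conditions. The graph must have a spanning tree, and each product of a nonzero Laplacian eigenvalue with a finite eigenvalue of the vertex pencil must have positive real part. This paper gives a short proof that decomposes neither the pencil nor the Laplacian. It covers undiagonalizable Laplacians, impulses and inconsistent initial states. When the descriptor matrix is singular, the method also yields a corrected criterion for critical swarm stability. Two instances are worked out.

**Key Words:** Consensus; Swarm Stability; Descriptor System; Compartmental Network

## 1. Introduction

In a compartmental network, each vertex changes its state in response to the differences between itself and its neighbors. The network reaches consensus if all these differences die out. For first-order agents, Ren and Beard [2] showed that the deciding condition is the presence of a spanning tree. Cai *et al.* [3] treated high-order agents, together with the weaker property of swarm stability.

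Descriptor models allow algebraic constraints on the states. Xi *et al.* [4] and Yang and Liu [5] obtained consensus conditions for descriptor agents. Fu *et al.* [6] studied their swarm stability through generalized inverses. Cai and Khan [1, Proposition 1] gave the criterion for compartmental networks that is the subject of this paper.

The proof in [1] splits the vertices into slow and fast parts by the Weierstrass form. It perturbs the graph to diagonalize the fast part, and it computes the limit of the slow part from the Jordan form of a Kronecker product. The shortest earlier route known to me is the usual modal one (cf. [4, 5]). It triangularizes the Laplacian and then quotes two theorems: one on the zero eigenvalue of a Laplacian [2], and one on the stability of descriptor systems, which itself rests on the Weierstrass form [7].

The present proof uses neither theorem. The equation of the relative motion is solved for the *state*, in the form $Y=K\dot Y$. The span $\mathcal V$ of all trajectories then satisfies $\mathcal V\subseteq K\mathcal V$, so $K$ is invertible on $\mathcal V$ by a dimension count. What remains is an ordinary differential equation, whose exponents are identified by one eigenvector argument. The only stability result quoted is that $e^{tA}$ decays exponentially when all eigenvalues of $A$ have negative real parts.

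The ingredients have precedents. The space $\mathcal V$ is the space of consistent initial values, usually constructed by Wong's subspace iteration [8–10]. Formula (6) below is a version of the Drazin inverse solution of Campbell *et al.* [11], and normalizing one coefficient of a pencil to the identity also belongs to that theory. The maximum principle in Lemma 1 is a standard device, cf. [12]. The contribution here is an arrangement of these ideas in which no iteration, generalized inverse or slow–fast splitting has to be constructed.

Section 2 fixes the definitions and the model. Section 3 proves the consensus criterion and then, as a supplement, corrects the criterion of [1] for critical swarm stability. Section 4 contains two instances, and Section 5 concludes.

## 2. Problem Description and Preliminaries

### 2.1. Swarm Stability

Let $x_1,\dots,x_m\in\mathbb R^n$ be the states of $m\ge2$ vertices. Put
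$$X=[x_1\ \cdots\ x_m],\qquad \Delta(X)=\max_{i,j}\|x_i-x_j\|.$$
The following notions are those of [1]. They refer to all motions of the system, with $X_0$ denoting the initial state.

*Definition 1* (Swarm Stability): The system is *swarm stable* if for each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that $\Delta(X_0)<\eta(\varepsilon)$ implies $\Delta(X(t))<\varepsilon$ for all $t>0$. It is *globally* swarm stable if one can take $\eta(\varepsilon)\to\infty$ as $\varepsilon\to\infty$.

*Definition 2* (Asymptotic Swarm Stability, or Consensus): The system is *asymptotically swarm stable* if it is globally swarm stable and, for all $\varepsilon,c>0$, there is $\tau>0$ such that $\Delta(X_0)<c$ implies $\Delta(X(t))<\varepsilon$ for all $t>\tau$.

Every requirement of Definition 2 follows from an estimate
$$\Delta(X(t))\le Ce^{-at}\Delta(X_0)\qquad(t>0)\tag{1}$$
with constants $C,a>0$ independent of the motion.

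### 2.2. Descriptor Compartmental Networks

The graph $G$ has weights $w_{ij}\ge0$, and an arc $j\to i$ whenever $w_{ij}>0$. It has a *spanning tree* if some vertex, called a *root*, reaches every vertex along arcs. Its Laplacian is defined by
$$(Lu)_i=\sum_jw_{ij}(u_i-u_j),$$
so $L\mathbf 1=0$ for the all-ones vector $\mathbf 1$. Given $E,F\in\mathbb R^{n\times n}$, the network obeys $E\dot x_i=F\sum_jw_{ij}(x_j-x_i)$, that is,
$$E\dot X=-FXL^T.\tag{2}$$

A *solution* means a $C^1$ solution on $[0,\infty)$. If $E$ is singular, an initial state may also cause a jump and impulses at $t=0$. As usual [7], a *motion* with initial state $X_0$ is a distribution $\mathbf X$ satisfying
$$E(\dot{\mathbf X}-X_0\delta)=-F\mathbf XL^T$$
that consists of a solution $X$, extended by zero to $t<0$, plus finitely many terms in $\delta,\delta',\dots$. Each solution is a motion with $X_0=X(0)$. Complex motions may be used freely, since their real and imaginary parts are motions.

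*Definition 3* (Finite Eigenvalue): The *finite eigenvalues* of $(E,F)$ are the elements of
$$\sigma(E,F)=\{\mu\in\mathbb C:\det(\mu E-F)=0\}.$$

Define the matrix $D$ by $Du=(u_2-u_1,\dots,u_m-u_1)^T$. It is onto, and its kernel consists of the constant vectors. Thus $L$ induces a matrix $M$ with $DL=MD$, and $\det(sI-L)=s\det(sI-M)$. The *relative state*
$$Y=XD^T=[x_2-x_1\ \cdots\ x_m-x_1]$$
satisfies
$$E\dot Y=-FYM^T.\tag{3}$$
With $\|Y\|$ the largest norm of a column, $\|Y\|\le\Delta(X)\le2\|Y\|$.

## 3. Swarm Stability of Descriptor Compartmental Networks

One fact about graphs is needed.

*Lemma 1:* If $G$ has a spanning tree, then $M$ is invertible. Otherwise, $Lu=0$ for some nonconstant vector $u$.

*Proof:* Call a set of vertices *closed* if no arc enters it from outside.

Suppose that $G$ has a root, and let $MDu=0$ with $u$ real. Then $Lu=c\mathbf 1$ for some $c$. A largest entry of $u$ gives $c\ge0$, and a smallest gives $c\le0$. Hence $Lu=0$, which forces the set of maximizers of $u$ and the set of minimizers to be closed. The root lies in both sets, so $u$ is constant and $Du=0$. As $D$ is onto, $M$ is invertible.

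Suppose that $G$ has no root. Take a minimal nonempty closed set $S$ and a vertex $r\in S$. The vertices that $r$ does not reach form a nonempty closed set $S'$. The set $S\cap S'$ is closed and omits $r$, so it is empty. The rows of $L$ indexed by $S$ are supported on $S$ and have zero sums, so they are linearly dependent. The same holds for $S'$. Therefore $\operatorname{rank}L\le m-2$, and $\ker L$ contains a nonconstant vector. □

The next statement is the main result of [1].

*Proposition 1:* The network (2) is asymptotically swarm stable if and only if:

1) $G$ has a spanning tree;

2) $\operatorname{Re}(\lambda\mu)>0$ for every nonzero eigenvalue $\lambda$ of $L$ and every $\mu\in\sigma(E,F)$.

Under these conditions, the estimate (1) holds.

*Proof:* **Necessity.** If 1) fails, take $u$ from Lemma 1 and any $v\ne0$. Then $vu^T$ is a constant solution with $\Delta>0$. If 2) fails, take nonzero vectors $u,v$ with $Lu=\lambda u$ and $Fv=\mu Ev$, where $\lambda\ne0$ and $\operatorname{Re}(\lambda\mu)\le0$. Then $u$ is nonconstant, and
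$$X(t)=e^{-\lambda\mu t}vu^T\tag{4}$$
is a solution for which $\Delta(X(t))$ does not tend to zero.

**Sufficiency.** By Lemma 1, $M$ is invertible, so its eigenvalues are nonzero eigenvalues of $L$. Condition 2) then excludes $\mu=0$, so $F$ is invertible too. Hence (3) reads
$$Y=K\dot Y,\qquad\text{where}\quad K(Z)=-F^{-1}EZ(M^T)^{-1}.$$
Here $K$ is a linear operator on a complex space of dimension $d=n(m-1)$.

*Step 1: the relative state obeys an ordinary differential equation.* Let $\mathcal V$ be the span of all values of all solutions of (3). Derivatives of solutions lie in $\mathcal V$, being limits of difference quotients. So $Y=K\dot Y$ gives $\mathcal V\subseteq K\mathcal V$. Since $\dim K\mathcal V\le\dim\mathcal V$, the operator $K$ maps $\mathcal V$ bijectively onto itself. With $A=(K|_{\mathcal V})^{-1}$, every solution satisfies $\dot Y=AY$.

*Step 2: this equation is stable.* If $s$ is an eigenvalue of $A$, then $Z=sK(Z)$ for some $Z\ne0$, that is,
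$$sEZ+FZM^T=0.\tag{5}$$
The map $Z\mapsto ZM^T$ preserves the space of matrices satisfying (5), so it has an eigenvector there. Choose $Z\ne0$ in this space with $ZM^T=\lambda Z$. Then $\lambda$ is an eigenvalue of $M$, and (5) becomes $(sE+\lambda F)Z=0$. Thus $\mu=-s/\lambda$ belongs to $\sigma(E,F)$, and $s=-\lambda\mu$ has negative real part.

It follows that $e^{tA}$ decays exponentially, which proves (1) for solutions.

*Step 3: an initial jump only changes the constant.* For an arbitrary motion, write $\mathbf XD^T=Y+\sum_{k\ge0}C_k\delta^{(k)}$, $Y_0=X_0D^T$ and $J=Y(0)-Y_0$. The equation of motion gives
$$Y+\sum_kC_k\delta^{(k)}=K\Big(\dot Y+J\delta+\sum_kC_k\delta^{(k+1)}\Big),$$
so $C_k=K^{k+1}J$. The sum is finite, so some power of $K$ annihilates $J$, and hence $K^dJ=0$. Thus $K^dY_0=K^dY(0)$. Since $Y(0)\in\mathcal V$,
$$Y(t)=e^{tA}Y(0)=e^{tA}A^dK^dY_0.\tag{6}$$
This proves (1) for all motions. □

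*Remark 1:* The pencil need not be impulse free, and $L$ need not be diagonalizable. Regularity of the pencil, which is implicit in [1], need not be assumed either, because conditions 1) and 2) force $F$ to be invertible.

*Corollary 1:* If either the spectrum of $L$ or $\sigma(E,F)$ is real, then consensus holds if and only if $G$ has a spanning tree and $\operatorname{Re}\mu>0$ for all $\mu\in\sigma(E,F)$.

*Proof:* Here $\operatorname{Re}(\lambda\mu)=\operatorname{Re}\lambda\operatorname{Re}\mu$, and Gershgorin's disc theorem gives $\operatorname{Re}\lambda>0$ for every nonzero eigenvalue of $L$. □

This completes the treatment of consensus. The rest of the section concerns critical swarm stability, for which the criterion in [1, Proposition 2] needs a correction, as Section 4 will show.

Call an eigenvalue $\lambda$ of $L$ *defective* if there are $u\ne0$ and $u'$ with
$$Lu=\lambda u,\qquad Lu'=\lambda u'+u.$$
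Call $\mu\in\sigma(E,F)$ *defective* if there are $v\ne0$ and $v'$ with
$$Fv=\mu Ev,\qquad Fv'=\mu Ev'+Ev.$$

*Proposition 2:* Let $E$ be singular. The network (2) is swarm stable if and only if $G$ has a spanning tree and, for every nonzero eigenvalue $\lambda$ of $L$ and every $\mu\in\sigma(E,F)$:

a) $\operatorname{Re}(\lambda\mu)\ge0$;

b) if $\operatorname{Re}(\lambda\mu)=0$, then $\mu$ is not defective;

c) if $\operatorname{Re}(\lambda\mu)=0$ and $\mu\ne0$, then $\lambda$ is not defective.

In this case the swarm stability is global.

*Proof:* **Necessity.** By scaling, swarm stability makes $\Delta$ bounded along each solution. If there is no spanning tree, take $u$ from Lemma 1 and $0\ne v\in\ker E$. Then $tvu^T$ is a solution with unbounded $\Delta$. If a) fails, (4) is such a solution. If b) or c) fails, use respectively
$$e^{-\lambda\mu t}(v'-\lambda tv)u^T,\qquad e^{-\lambda\mu t}v(u'-\mu tu)^T.\tag{7}$$

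**Sufficiency.** By the argument of Step 2 and by a), equation (5) with $s=1$ forces $Z=0$. So the operator $H(Z)=EZ+FZM^T$ is invertible. Multiplying relative motions by $e^{-t}$ transforms (3) into $\tilde Y=K\dot{\tilde Y}$, now with $K(Z)=-H^{-1}(EZ)$. Steps 1 and 3 apply to any linear $K$. They give
$$\dot Y=AY,\qquad\|Y(0)\|\le C\|Y_0\|,\qquad\text{with } A=I+(K|_{\mathcal V})^{-1}.$$
It remains to bound $e^{tA}$ for $t\ge0$.

The invertible map $R(Z)=ZM^T$ sends solutions of (3) to solutions. Hence it preserves $\mathcal V$ and commutes with $A$ there. Put $B=-AR^{-1}$ on $\mathcal V$. Since values of solutions span $\mathcal V$, equation (3) gives $E\,B(Z)=FZ$ for all $Z\in\mathcal V$.

Split $\mathcal V$ into joint generalized eigenspaces of $R$ and $B$, and consider one with eigenvalues $\lambda$ and $\mu$. Then $\lambda$ is a nonzero eigenvalue of $L$, and $\mu\in\sigma(E,F)$. On this space $A=-RB$ has the single eigenvalue $-\lambda\mu$, so $e^{tA}$ decays if $\operatorname{Re}(\lambda\mu)>0$.

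Suppose that $\operatorname{Re}(\lambda\mu)=0$. A Jordan chain of $B$ of length two would, on taking a suitable column, make $\mu$ defective. So $B=\mu I$ on this space. A Jordan chain of $R$ of length two would, on taking a suitable row, give one for $M$. This would make $\lambda$ defective, because $D$ identifies the generalized $\lambda$-eigenspaces of $L$ and $M$. So $\mu=0$ or $R=\lambda I$ on this space. In both cases $A=-\lambda\mu I$ there, and $e^{tA}$ is bounded. □

*Remark 2:* It is stated in [1] that swarm stability requires no connectivity. When $E$ is singular and all solutions are counted, the solution $tvu^T$ above shows that a spanning tree is needed.

## 4. Numerical Instances

In the first instance, $G$ is the path $1\to2\to3$ with unit weights, and
$$E=\begin{bmatrix}1&0&0\\0&0&1\\0&0&0\end{bmatrix},\qquad F=I_3,\qquad M=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.$$
The Laplacian is undiagonalizable and the pencil is not impulse free. The only product $\lambda\mu$ equals $1$, so Proposition 1 gives consensus. Indeed, if $(\alpha,\beta)$ is the first row of $Y_0$, then for $t>0$ the first row of $Y(t)$ is $e^{-t}(\alpha,\ \beta+\alpha t)$ and the other rows vanish.

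In the second instance, let $P$ be the permutation matrix of a 3-cycle, and take the seven-vertex network with
$$L=\begin{bmatrix}0&0&0\\-\mathbf 1&2I_3-P&0\\0&-I_3&2I_3-P\end{bmatrix},\qquad F_1=\begin{bmatrix}\sqrt3&-5\\5&\sqrt3\end{bmatrix},$$
$E=\operatorname{diag}(1,1,0)$ and $F=\operatorname{diag}(F_1,1)$. The first vertex is a root. The nonzero eigenvalues of $L$ are $1$ and $(5\pm\sqrt3\,i)/2$. Each is defective: if $(2I_3-P)p=\lambda p$ with $p\ne0$, take $u=(0,0,p)$ and $u'=(0,-p,0)$. The finite eigenvalues are $\sqrt3\pm5i$, so the products $\lambda\mu$ are
$$\sqrt3\pm5i,\qquad5\sqrt3\pm11i,\qquad\pm14i.$$

The pencil is regular and impulse free, and it has no finite eigenvalue on the imaginary axis. For every eigenvalue $\lambda$ of $L$, the matrix $-\lambda F_1$ is Lyapunov stable. These are the conditions of [1, Proposition 2], in the sense used in its proof. Nevertheless, for $\lambda\mu=14i$, the quantity $\Delta$ grows linearly along the second solution in (7). The network is therefore not swarm stable, in agreement with condition c).

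## 5. Conclusion

The consensus criterion of Cai and Khan follows from a maximum principle, a dimension count and an eigenvector argument, and its necessity is shown by explicit rank-one solutions. The proof gives a uniform exponential estimate for all motions, including impulsive ones. For singular $E$, the same method shows that critical swarm stability depends on defectiveness at those pairs $(\lambda,\mu)$ whose product lies on the imaginary axis.

## References

[1] Cai N. & Khan M.J., "On swarm stability of linear time-invariant descriptor compartmental networks", arXiv:1401.3815, 2014.

[2] Ren W. & Beard R.W., "Consensus seeking in multiagent systems under dynamically changing interaction topologies", *IEEE Trans. Automat. Control*, vol. 50, pp. 655–661, 2005.

[3] Cai N., Xi J., & Zhong Y., "Swarm stability of high order linear time-invariant swarm systems", *IET Control Theory Appl.*, vol. 5, pp. 402–408, 2011.

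[4] Xi J., Shi Z., & Zhong Y., "Admissible consensus and consensualization of high order linear time-invariant singular swarm systems", *Physica A*, vol. 391, pp. 5839–5849, 2012.

[5] Yang X. & Liu G., "Necessary and sufficient consensus conditions of descriptor multi-agent systems", *IEEE Trans. Circuits Syst. I*, vol. 59, pp. 2669–2677, 2012.

[6] Fu M., Wang S., & Cong Y., "Swarm stability analysis of high-order linear time-invariant singular multiagent systems", *Math. Probl. Eng.*, article 469747, 2013.

[7] Duan G., *Analysis and Design of Descriptor Linear Systems*, New York: Springer, 2010.

[8] Wong K.-T., "The eigenvalue problem $\lambda Tx+Sx$", *J. Differential Equations*, vol. 16, pp. 270–280, 1974.

[9] Owens D.H. & Debeljkovic D.L., "Consistency and Liapunov stability of linear descriptor systems: a geometric analysis", *IMA J. Math. Control Inform.*, vol. 2, pp. 139–151, 1985.

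[10] Berger T., Ilchmann A., & Trenn S., "The quasi-Weierstraß form for regular matrix pencils", *Linear Algebra Appl.*, vol. 436, pp. 4052–4069, 2012.

[11] Campbell S.L., Meyer C.D., & Rose N.J., "Applications of the Drazin inverse to linear systems of differential equations with singular constant coefficients", *SIAM J. Appl. Math.*, vol. 31, pp. 411–425, 1976.

[12] Veerman J.J.P. & Lyons R., "A primer on Laplacian dynamics in directed graphs", arXiv:2002.02605, 2020.
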